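# A short convergence proof for Dai-Kou type conjugate gradient methods with a gradient-only line search

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Liu stated that the Dai-Kou type conjugate gradient methods with a gradient-only line search satisfy $\liminf\|g_k\|=0$ whenever the objective is bounded below and has a Lipschitz gradient. Their proof also uses two properties that the statement omits: sufficient decrease of the objective and boundedness of the iterates. We give a short proof of the theorem under these two properties. One potential function replaces the block and product estimates of Gilbert-Nocedal and Hager-Zhang. For convex objectives neither property has to be assumed, and the theorem for strongly monotone gradients follows exactly as stated. For nonconvex objectives, examples show that neither property can be omitted, so the general theorem is false as printed.

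**Keywords:** conjugate gradient; line search; sufficient descent condition; potential function; global convergence

## 1 Introduction

Let $f:R^n\to R$ have a continuous gradient $g$, and consider the equation

$$g(x)=0. \tag{1}$$

A conjugate gradient method for (1) starts from a point $x_0$ and computes

$$x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{3}$$

where $g_k=g(x_k)$ and $\alpha_k>0$. Hager and Zhang [1] and Dai and Kou [2] found formulas for $\beta_{k+1}$ that always give sufficient descent directions. Their line searches need values of $f$. To avoid these, Huang and Liu [3] combined the Dai-Kou formulas with the line search of Dong [4],

$$\sigma g_k^Td_k\le g_{k+1}^Td_k\le\delta g_k^Td_k,\qquad 0<\delta<\sigma<1. \tag{4}$$

For $f$ bounded below with a Lipschitz gradient, they stated two results. Their Theorem 3.1 gives $\|g_k\|\to0$ when $g$ is strongly monotone. Their main result, Theorem 3.2, gives $\liminf\|g_k\|=0$ in general.

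The hypotheses of the main result need care. Its proof uses

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad\forall k\ge0, \tag{5}$$

and

$$\sup_k\|x_k\|<\infty, \tag{6}$$

which are (24) and (45) in [3]. There, (5) is proved only when $g$ is monotone along each step, and (6) is asserted to follow. We show that the theorem is false if either property is left out. Thus the printed statement cannot be proved, and we prove it with (5) and (6) made explicit. The proof in [3] also uses a global bound on $g$ and, in its formula (42), a strong monotonicity constant. We need neither.

The proofs known to us for nonconvex theorems of this kind follow Gilbert and Nocedal [5], and the shortest is the version of Hager and Zhang [1, Theorem 3.2]. It has three stages. First, Zoutendijk's condition is used to show that the changes of $u_k=d_k/\|d_k\|$ are square summable. Second, a block size is chosen and the length of the path over each late block of iterations is bounded. Third, the recurrence for $\|d_k\|^2$ is expanded into a sum of products, which are estimated block by block. Huang and Liu refer to [2] for the key estimate of the first stage and to [1] for the other two stages.

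We keep two observations of [5]: long directions turn slowly, and short steps give small values of $\beta_{k+1}$. The first is needed only in the weak form $u_{k+1}-u_k\to0$. The rest of the argument is replaced by the potential

$$\Phi_k=\log\|d_k\|-Cu_k^Tx_k.$$

If the gradients stay away from zero, then $\Phi_k\to+\infty$, while a one-line computation gives $\Phi_{k+1}-\Phi_k\le-1+o(1)$. No Zoutendijk series, blocks or products occur. We have not found this argument in the literature.

Section 2 describes the algorithm, and Section 3 proves both convergence theorems. Section 4 contains the counterexamples, which play no part in the convergence proofs. Section 5 concludes.

## 2 Algorithm

Write $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, $u_k=d_k/\|d_k\|$ and $p_k=-g_k^Td_k$. For $\lambda\in[0,1]$ and $\eta\in[0,1)$, the parameter used in [3] is

$$\beta_{k+1}=\max\left\{\hat\beta_{k+1},\ \eta\frac{g_{k+1}^Td_k}{\|d_k\|^2}\right\}, \tag{7}$$

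where

$$\hat\beta_{k+1}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-\left(\tau_k+\frac{\|y_k\|^2}{s_k^Ty_k}-\frac{s_k^Ty_k}{\|s_k\|^2}\right)\frac{g_{k+1}^Ts_k}{d_k^Ty_k},\qquad
\tau_k=\lambda\frac{\|y_k\|^2}{s_k^Ty_k}+(1-\lambda)\frac{s_k^Ty_k}{\|s_k\|^2}.$$

Substituting $\tau_k$ and $s_k=\alpha_kd_k$ gives the more convenient form

$$\hat\beta_{k+1}=\frac{g_{k+1}^Ty_k+t_kT_k}{d_k^Ty_k},\qquad t_k=\frac{-g_{k+1}^Td_k}{d_k^Ty_k},\qquad T_k=(1+\lambda)\|y_k\|^2-\lambda(u_k^Ty_k)^2. \tag{8}$$

Note that $\|y_k\|^2\le T_k\le2\|y_k\|^2$.

**Algorithm 2.1** ([3])

- Step 0. Fix $x_0\in R^n$, $0<\delta<\sigma<1$, $\lambda\in[0,1]$ and $\eta\in[0,1)$. Let $k=0$.
- Step 1. Stop if $g_k=0$.
- Step 2. Compute $d_k$ from (3) and (7).
- Step 3. Take any $\alpha_k>0$ for which the point (2) satisfies (4). Increase $k$ by one and return to Step 1.

We have set the stopping tolerance to zero, and we assume from now on that $g_k\ne0$ for all $k$. The conclusion $\liminf\|g_k\|=0$ then implies termination for every positive tolerance. Since Step 3 allows any solution of (4), the results cover the bisection procedure of [3, Algorithm 2.2].

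## 3 Convergence analysis

**Assumption 1** The function $f$ is continuously differentiable, $f_*:=\inf f>-\infty$, and there is $L>0$ with $\|g(x)-g(z)\|\le L\|x-z\|$ for all $x,z\in R^n$.

Under this assumption $f_*\le f(x-g(x)/L)\le f(x)-\|g(x)\|^2/(2L)$, so

$$\|g(x)\|^2\le2L\,(f(x)-f_*). \tag{9}$$

The first two lemmas are known in substance [1-3]. We include their proofs.

**Lemma 3.1** *The directions of Algorithm 2.1 are well defined, and for all $k\geq 0$,*

$$p_k\ge\tfrac34\|g_k\|^2,\qquad (1-\sigma)p_k\le d_k^Ty_k\le p_k,\qquad 0<t_k\le\frac{\sigma}{1-\sigma}. \tag{10}$$

*Proof* We have $p_0=\|g_0\|^2$. If the first inequality holds at index $k$, then $p_k>0$, and (4) gives the other inequalities and $g_{k+1}^Td_k<0$. Since $\beta_{k+1}\ge\hat\beta_{k+1}$ and $T_k\ge\|y_k\|^2$,

$$p_{k+1}\ge\|g_{k+1}\|^2+t_kg_{k+1}^Ty_k+t_k^2\|y_k\|^2=\tfrac34\|g_{k+1}\|^2+\left\|\tfrac12g_{k+1}+t_ky_k\right\|^2 .$$

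This completes the induction. □

**Lemma 3.2** *Under Assumption 1, each iteration admits a step-length satisfying both (4) and the inequality in (5). If $g$ is monotone on the segment $[x_k,x_{k+1}]$, then (4) implies that inequality.*

*Proof* Let $\phi(\alpha)=f(x_k+\alpha d_k)$, so that $\phi'(0)=-p_k<-\delta p_k$. The inequality in (5) follows by integration whenever $\phi'\le-\delta p_k$ on $[0,\alpha_k]$. Since $\phi$ is bounded below, there is a smallest $\alpha>0$ with $\phi'(\alpha)=-\delta p_k$, and this step-length proves the first claim. For the second, monotonicity and (4) give $\phi'\le\phi'(\alpha_k)\le-\delta p_k$ on $[0,\alpha_k]$. □

The next lemma describes a run that fails to converge. Put $b_k=\max\{\beta_{k+1},0\}$.

**Lemma 3.3** *Suppose that Assumption 1 and (5) hold and that $\liminf\|g_k\|>0$. Then there are constants $M,K>0$ such that*

$$\|d_k\|\to\infty,\qquad\|d_{k+1}-b_kd_k\|\le M,\qquad b_k\le K\|y_k\|. \tag{11}$$

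*Proof* By (10), there is $c>0$ with $c\le d_k^Ty_k\le p_k$ for all $k$. By (5), the values $f(x_k)$ decrease to a finite limit, so $\alpha_kp_k\to0$ and hence $\alpha_k\to0$. Now $c\le d_k^Ty_k\le L\alpha_k\|d_k\|^2$ gives $\|d_k\|\to\infty$.

By (5) and (9), there is $M$ with $\|g_k\|\le M/2$ for all $k$. If $\beta_{k+1}\ge0$, then $d_{k+1}-b_kd_k=-g_{k+1}$. If $\beta_{k+1}<0$, then $b_k=0$, and (7) gives $\|\beta_{k+1}d_k\|\le\|g_{k+1}\|$, so $\|d_{k+1}\|\le M$. This proves the second claim.

The second entry in (7) is nonpositive, so $b_k\le|\hat\beta_{k+1}|$. Also $T_k\le2\|y_k\|^2\le2M\|y_k\|$. Therefore (8) and (10) give

$$b_k\le\frac1c\left(\frac M2+\frac{2M\sigma}{1-\sigma}\right)\|y_k\|. \qquad\square$$

We first treat monotone gradients. The second part of the following theorem is Theorem 3.1 of [3].

**Theorem 3.1** *Let Assumption 1 hold. If $g$ is monotone on $R^n$, then Algorithm 2.1 satisfies $\liminf\|g_k\|=0$. If $g$ is $\mu$-strongly monotone for some $\mu>0$, then $\|g_k\|\to0$.*

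*Proof* Lemma 3.2 gives (5), so $\alpha_kp_k\to0$. A convex function with an $L$-Lipschitz gradient satisfies $\|g(x)-g(z)\|^2\le L(g(x)-g(z))^T(x-z)$ [6, Theorem 2.1.5]. Hence

$$\|y_k\|^2\le Ls_k^Ty_k\le L\alpha_kp_k\to0.$$

If $\liminf\|g_k\|>0$, then (11) gives $\|d_{k+1}\|\le M+\frac12\|d_k\|$ for all large $k$. This contradicts $\|d_k\|\to\infty$.

In the strongly monotone case $f$ is $\mu$-strongly convex, so $f(x_k)-f_*\le\|g_k\|^2/(2\mu)$. Thus the decreasing sequence $f(x_k)$ tends to $f_*$, and (9) gives $\|g_k\|\to0$. □

We now prove the main theorem, in which $f$ need not be convex.

**Theorem 3.2** *Let Assumption 1 hold, and let the iterates of Algorithm 2.1 satisfy (5) and (6). Then*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof* Suppose not, so that (11) holds. Put $r_k=b_k\|d_k\|/\|d_{k+1}\|$. Then

$$\|u_{k+1}-r_ku_k\|\le M/\|d_{k+1}\|\to0.$$

Since the $u_k$ are unit vectors and $r_k\ge0$, it follows that $r_k\to1$ and $u_{k+1}-u_k\to0$. In particular, $b_k>0$ for large $k$.

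Let $C=KL$, so that $b_k\le C\|s_k\|$, and define

$$\Phi_k=\log\|d_k\|-Cu_k^Tx_k.$$

By (6) and (11), $\Phi_k\to+\infty$. On the other hand, $u_k^Ts_k=\|s_k\|$, so for large $k$,

$$\Phi_{k+1}-\Phi_k=\big(\log b_k-C\|s_k\|\big)-\log r_k-C(u_{k+1}-u_k)^Tx_{k+1}. \tag{12}$$

The first term is at most $\log b_k-b_k\le-1$. The second tends to zero, and so does the third, by (6). Hence $\Phi_k$ is eventually decreasing, a contradiction. □

**Remark 3.1** The same proof gives the theorem of Gilbert and Nocedal [5, Theorem 4.3] on methods with $\beta_k\ge0$ and Property $(*)$. In their setting the iterates and gradients are bounded. If the gradients stay away from zero, their sufficient descent and Zoutendijk hypotheses give $\|d_k\|\to\infty$. Property $(*)$ then supplies $b>1$ and $\ell>0$ such that $\beta_{k+1}\le b$ always, and $\beta_{k+1}\le1/(2b)$ when $\|s_k\|\le\ell$. Thus $b_k\le\frac12+C\|s_k\|$ with $C=b/\ell$, and the first term in (12) is at most $-\frac12$.

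## 4 Counterexamples

In this section we show that neither (5) nor (6) can be deleted from Theorem 3.2. We take $n=2$, $\delta\le1/5$, $\sigma\ge1/2$, and any $\lambda\in[0,1]$ and $\eta\in[0,1)$. This includes the values $\delta=10^{-4}$, $\sigma=0.9$, $\lambda=\eta=0.5$ used in the experiments of [3].

Condition (4) says that $\theta_k:=g_{k+1}^Td_k/g_k^Td_k$ lies in $[\delta,\sigma]$. Neither this condition nor (7)-(8) involves $\alpha_k$. We may therefore choose the gradients first, the step-lengths second and $f$ last. Cyclic examples with prescribed gradients go back to Powell [7].

**Example 4.1** *There is a smooth $f$ with bounded level sets, satisfying Assumption 1, for which a run of Algorithm 2.1 cycles through eight nonstationary points.*

Let $h>1$ solve $(4+2\lambda)h^2(h-1)=\frac12$, and put $a=(4+2\lambda)h^2$. Then $a(h-1)=\frac12$, $h<9/8$ and $4<a<7.6$. Let $Q$ be the counterclockwise rotation by $\pi/2$, and set

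$$g_0=(1,0),\qquad g_1=(\tfrac12,h),\qquad g_{k+2}=Qg_k.$$

Here $d_0=(-1,0)$, $\theta_0=\frac12$, $t_0=1$ and $T_0=\frac14+(1+\lambda)h^2$. By (7) and (8), $\beta_1=a$. Hence

$$d_1=-h\,(a,1),\qquad y_1=-(h-1)(a,1),\qquad\theta_1=\frac1{a/2+h}\in\left(\tfrac15,\tfrac13\right).$$

Since $y_1$ is parallel to $d_1$, we have $T_1=\|y_1\|^2$ and $t_1T_1=-g_2^Ty_1$. Thus $\beta_2=0$ and $d_2=-g_2=Qd_0$. By rotation invariance, $d_{k+2}=Qd_k$ and $\theta_{k+2}=\theta_k$ for all $k$, so (4) always holds.

Take $\alpha_k=1$. The vectors $d_0,\dots,d_7$ sum to zero, and their polar angles increase strictly within one full turn. They are therefore the edges of a convex octagon, so $x_0,\dots,x_7$ are distinct and $x_{k+8}=x_k$. Let $\chi$ be a smooth function that equals $1$ near $0$ and has support so small that its translates to these eight points have disjoint supports. Let $\psi$ be smooth, zero near the octagon, and equal to $\|x\|^2$ outside a large ball. Then

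$$f(x)=\psi(x)+\sum_{k=0}^7\chi(x-x_k)\,g_k^T(x-x_k)$$

has the required properties, and $\|g_k\|\ge1$ for all $k$. □

**Remark 4.1** The particular trial steps of [3] do not rescue the printed theorem. They are $1/\|g_0\|$ at the first iteration and $\alpha_k|g_k^Td_k|/d_k^Ty_k=\alpha_k/(1-\theta_k)$ at iteration $k+1$. (We insert the absolute value because the printed expression is negative.) Use these step-lengths with the gradients of Example 4.1, so that every first trial is accepted. Then $s_{k+2}=\rho Qs_k$, where $\rho=2/(1-\theta_1)\in(\frac52,3)$.

Choose $x_0=(\rho Q-I)^{-1}(s_0+s_1)$, which gives $x_{k+2}=\rho Qx_k$. Since $s_0+s_1=-(2+2a,2h)$, we have $r:=\|x_0\|>10/\sqrt{10}>3$. The points $x_{2j}$ and $x_{2j+1}$ are at distance $\rho^j$ and lie in the annulus $\rho^j(r-1)\le\|x\|\le\rho^j(r+1)$. Successive annuli are more than $1$ apart, so any two iterates are at least $1$ apart. If $\chi$ is supported in $\|x\|\le1/3$, then

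$$f(x)=\sum_{k\ge0}\chi(x-x_k)\,g_k^T(x-x_k)$$

satisfies Assumption 1, and again $\|g_k\|\ge1$ for all $k$.

The second example concerns (6). Dai et al. [8] showed that boundedness of the level set cannot be dropped for Polak-Ribière type methods. Diao [9] used unit steps and alternating unit gradients in a counterexample for exact line searches. Our example has the same geometry but satisfies (4), which excludes exact steps.

Like Mascarenhas [10], we obtain $f$ from Whitney's extension theorem. We use the following form [11, Chapter VI, Theorem 4]. Let $P\subset R^n$ be closed, and let $F:P\to R$ and $G:P\to R^n$ be bounded. Suppose that for some $A$ and all $x,z\in P$,

$$\|G(x)-G(z)\|\le A\|x-z\|,\qquad|F(x)-F(z)-G(z)^T(x-z)|\le A\|x-z\|^2. \tag{13}$$

Then there is a bounded function $f$ on $R^n$, with a bounded Lipschitz gradient, such that $f=F$ and $\nabla f=G$ on $P$.

**Example 4.2** *There are a function $f$ satisfying Assumption 1 and a run of Algorithm 2.1 such that $g$ is bounded, $g$ is monotone on every segment $[x_k,x_{k+1}]$, (5) holds, and $\|g_k\|=1$ for all $k$.*

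Start from any unit vector $g_0$. Given $g_k$ and $d_k$, choose the unit vector $g_{k+1}$ with $\theta_k=\frac12$ that lies on the opposite side from $g_k$ of the line spanned by $d_k$. If $g_k$ lies on that line, take either side. The vectors $-g_k$ and $-g_{k+1}$ make angles with $d_k$ in $[0,\pi/2)$ and $[\pi/3,\pi/2)$, respectively. Hence $\|y_k\|\ge1$, and

$$q_k:=g_{k+1}^Ty_k+T_k=\tfrac12\|y_k\|^2+T_k\ge\tfrac32.$$

As $t_k=1$, we get $\beta_{k+1}=2q_k/p_k$ and $p_{k+1}=1+q_k$. The vectors $v_k=d_k/p_k$ therefore satisfy

$$v_{k+1}=\frac{2q_kv_k-g_{k+1}}{1+q_k},\qquad g_{k+1}^Tv_k<0,\qquad\|v_0\|=1.$$

It follows that $\|v_k\|\ge(6/5)^k$, and that the angle between $d_k$ and $d_{k+1}$ is at most $1/(2q_k\|v_k\|)\le\frac13(5/6)^k$. These angles sum to at most $2$, so every $d_k$ is within angle $1$ of a fixed unit vector.

Take $\alpha_k=1/\|d_k\|$, and let $P$ be the polygonal path through the iterates. Two points $x,z\in P$ at arc distance $\ell$ satisfy $\|x-z\|\ge\ell\cos1\ge\ell/2$. In particular, $P$ is a closed set and does not cross itself. Define $G$ on each edge by affine interpolation between $g_k$ and $g_{k+1}$, and let $F(x)$ be the line integral of $G$ along $P$ from $x_0$ to $x$.

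Then $\|G\|\le1$. Along the $k$th edge, $F$ decreases monotonically by $3/(4\|v_k\|)$, so $F$ is bounded. Since $G$ is $2$-Lipschitz in arc length, the two left sides in (13) are at most $2\ell$ and $\ell^2$. Thus (13) holds with $A=4$, and the extension $f$ satisfies Assumption 1. On each edge its gradient is affine with $s_k^Ty_k>0$, and hence monotone. Lemma 3.2 now gives (5). □

## 5 Conclusions

For objectives that are bounded below and have a Lipschitz gradient, convergence of the Dai-Kou type methods under sufficient decrease and bounded iterates reduces to the one-step identity (12). The same identity shortens the proof of the Gilbert-Nocedal theorem. For convex objectives, the line search (4) suffices without further hypotheses. For nonconvex objectives it does not, and neither of the two properties used implicitly in [3] can be omitted.

## References

1. Hager, WW, Zhang, H: A new conjugate gradient method with guaranteed descent and an efficient line search. *SIAM J. Optim.* **16**, 170-192 (2005)
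2. Dai, YH, Kou, CX: A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search. *SIAM J. Optim.* **23**, 296-320 (2013)
3. Huang, Y, Liu, C: Dai-Kou type conjugate gradient methods with a line search only using gradient. *J. Inequal. Appl.* **2017**, 66 (2017)
4. Dong, YD: The BFGS method only using gradient. Preprint, Optimization Online (2016)
5. Gilbert, JC, Nocedal, J: Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* **2**, 21-42 (1992)
6. Nesterov, Y: *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer Academic, Boston (2004)
7. Powell, MJD: Nonconvex minimization calculations and the conjugate gradient method. In: *Numerical Analysis*, Lecture Notes in Mathematics, vol. 1066, pp. 122-141. Springer, Berlin (1984)
8. Dai, YH, Han, J, Liu, G, Sun, D, Yin, H, Yuan, Y: Convergence properties of nonlinear conjugate gradient methods. *SIAM J. Optim.* **10**, 345-358 (1999)
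9. Diao, R: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026)
10. Mascarenhas, WF: The divergence of the BFGS and Gauss Newton methods. *Math. Program.* **147**, 253-276 (2014)
11. Stein, EM: *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, Princeton (1970)
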